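# Behaviour of Betting Systems with Blind Spots, and the Local Lemma for Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover showed that a sequential gambler who can rule out one binary sequence can guarantee an arbitrarily large profit. We ask how far this extends when each bet is blind to at most $d\ge2$ other outcomes, the all-zero sequence is ruled out, and a 1 pays $c$ to 1. Put $T_d=d^d/(d-1)^{d-1}$. With nonnegative stakes, every such pattern of blind spots admits a sure win exactly when $c\ge T_d$. With stakes of either sign, the critical odds lie in $(T_d-1,T_d]$ and equal $T_d-O(d^{-1/2})$. By duality, the lopsided Lovász local lemma for digraphs of out-degree at most $d$ has threshold exactly $1/(T_d+1)$. Moreover, Shearer's threshold $1/T_d$ for undirected dependency graphs fails for dependency digraphs, for every $d\ge 2$.

## 1 Introduction

Cover [1] describes a betting system by the information that each bet may use, and determines the achievable winnings when each bet sees the entire past. His first example concerns a gambler who knows that one particular sequence will not occur. That gambler can secure any prescribed winnings on all the other sequences.

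We study how much of the information can be withheld. At even odds the answer is elementary: Cover's sequential information is necessary (Section 2). Longer odds can compensate for blind spots, and the problem is to find how long they must be.

The dual problem is a classical one. Consider finitely many events of probability at most $p$, each independent of the σ-algebra generated by all but at most $d$ of the others. The exceptions form the *dependency digraph*. Let $f(d)$ be the supremum of the $p$ for which all such families can be avoided with positive probability. Throughout, $d\ge2$ and

$$T_d=\frac{d^d}{(d-1)^{d-1}}=\exp\Big(1+\int_{d-1}^d\ln t\,dt\Big).$$

The integral shows that

$$T_d<e\left(d-\tfrac12\right),\qquad T_d=e\left(d-\tfrac12\right)+O(1/d).\tag{1.1}$$

Spencer's form [3] of the Erdős–Lovász local lemma [2] gives $f(d)\ge1/T_{d+1}$. Shearer [4] proved that the threshold is $1/T_d$ when the dependency graph is undirected. Thus

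$$T_d\le 1/f(d)\le T_{d+1}.$$

The length of this interval tends to $e$, and we know of no earlier improvement at either end. We prove

$$T_d<\frac1{f(d)}\le T_d+1\quad(d\ge2),\qquad\qquad \frac1{f(d)}=T_d+1-O(d^{-1/2}).\tag{1.2}$$

In the lopsided lemma [5, 6], independence is replaced by an upper bound on conditional probabilities. For that version we show that the threshold for digraphs is exactly $1/(T_d+1)$.

Scott and Sokal [7] pointed out that their treatment of Shearer's theorem covers only undirected graphs, and McInnis [11, §6.3] asks for a directed counterpart. The directed lemmas of [10] use a different notion of dependency, defined through underlying independent variables. For undirected graphs, the constant $1/(T_d+1)$ already arises as a nonsharp consequence of the cluster expansion lemma [8]; see [9, §4].

Shearer's formula is sometimes quoted without the symmetry assumption, as in [12, Theorem 3]. By (1.2), the assumption cannot be dropped for any $d\ge2$. The familiar sufficient condition $epd\le1$ does hold for digraphs, by Corollary 3.2 and the inequality $T_d+1<ed$.

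## 2 Betting Systems with Blind Spots

Let $V$ be a set of $n$ indices and let $\Theta\in\{0,1\}^V$. The gambler knows that $\Theta\ne\mathbf 0$, the all-zero sequence. The odds are $c$ to 1, where $c>0$, and we put $p=1/(c+1)$. A unit stake gains $g(1)=c$ on a 1 and $g(0)=-1$ on a 0.

**Definition 2.1 (Pattern).** *A pattern assigns to each $k\in V$ a set $N(k)\subseteq V\setminus\{k\}$ of blind spots. Bet $k$ sees the outcomes outside $N(k)\cup\{k\}$. A betting system is a family of real functions $b_k$, each depending only on what $k$ sees. Its winnings are*

$$w(\Theta)=\sum_{k\in V}b_k(\Theta)\,g(\Theta_k).\tag{2.1}$$

- *A general system is called **two-sided**. It is **one-sided** if every $b_k\ge0$.*
- *A system is a **sure win** if $w(\Theta)>0$ for all $\Theta\neq\mathbf 0$.*
- *A pattern has **degree at most $d$** if $V$ splits into successive rounds so that every bet sees all earlier rounds and has at most $d$ blind spots in its own round.*

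A suitable multiple of a sure win exceeds any prescribed goal on all nonzero sequences. Cover's gambler has $c=1$ and degree 0. All our counterexamples have a single round, so that $|N(k)|\le d$ for every $k$. We regard a pattern as a digraph with arcs from $k$ to the members of $N(k)$.

**Definition 2.2 (Fair Law).** *A signed measure $F$ on $\{0,1\}^V$ is **fair at $k$** if*

$$\sum_\Theta F(\Theta)\,b(\Theta)\,g(\Theta_k)=0\tag{2.2}$$

*for every function $b$ of what $k$ sees. It is **subfair at $k$** if this sum is at most 0 for every such $b\ge0$. A law (probability measure) is fair, or subfair, if it is so at every $k$.*

A law is fair exactly when each $\Theta_k$ equals 1 with probability $p$, independently of everything $k$ sees. It is subfair exactly when the corresponding conditional probabilities are at most $p$. Write $\pi$ for the Bernoulli($p$) law. The product $\pi^V$ is always fair.

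**Lemma 2.1.** *Let $\zeta$ be the minimum of $\mu(\mathbf 0)$ over fair laws. A two-sided sure win exists if and only if $\zeta>0$. In that case some system wins at least 1 on every nonzero sequence and loses at most $1/\zeta-1$ on $\mathbf 0$. The same holds for subfair laws and one-sided systems.*

**Proof:** Linear programming duality gives

$$\zeta=\max_b\min_\Theta\big(w(\Theta)+\mathbb 1\{\Theta=\mathbf 0\}\big).$$

If $\zeta>0$, divide an optimal system by $\zeta$. If $\zeta=0$, some law supported on nonzero sequences gives every permitted system nonpositive expected winnings. ∎

A fair or subfair law that vanishes at $\mathbf 0$ yields such a law for every larger $p$: change each 0 to a 1 independently with a suitable probability. We may therefore define the *critical odds* $c^{\pm}(d)$ as the infimum of the odds at which every pattern of degree at most $d$ admits a two-sided sure win. Define $c^+(d)$ likewise for one-sided systems. Clearly $c^\pm(d)\le c^+(d)$.

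**Theorem 2.2.** *At even odds, a pattern admits a two-sided sure win if and only if the bets can be ordered so that each sees all earlier outcomes.*

**Proof:** Given such an order, stake $2^{i-1}$ on the $i$th outcome if all earlier outcomes are 0, and nothing otherwise. This wins 1 on every nonzero sequence.

If every nonempty $S\subseteq V$ has a member that sees the rest of $S$, an order can be built from the last bet backwards. So if no order exists, there is a nonempty $S$ each of whose members has a blind spot in $S$. The law

$$\mu(\Theta)=2^{-n}\Big(1-\prod_{j\in S}(1-2\Theta_j)\Big)$$

vanishes at $\mathbf 0$. It is fair at $k\notin S$ because it does not depend on $\Theta_k$. It is fair at $k\in S$ because summing out any coordinate of $S$ leaves the uniform law. ∎

## 3 Odds which are Sufficient

For $S\subseteq V$, write $Z(S)=\Pr(\Theta_S=\mathbf 0)$. The following theorem allows different odds on different outcomes.

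**Theorem 3.1.** *Let $0\le p_k<1$, and suppose that*

$$\Pr(\Theta_k=1,\ \Theta_S=\mathbf 0)\le p_kZ(S)\tag{3.1}$$

*whenever $k$ sees all of $S$. Suppose that numbers $r_k\ge1$ satisfy*

$$r_k\ge1+\frac{p_k}{1-p_k}\prod_{j\in N(k)}r_j\qquad(k\in V).\tag{3.2}$$

*Then $Z(V)\ge\prod_k r_k^{-1}$.*

With $x_k=1-1/r_k$, condition (3.2) reads

$$\frac{p_k}{1-p_k}\le\frac{x_k}{1-x_k}\prod_{j\in N(k)}(1-x_j).$$

The classical condition $p_k\le x_k\prod_{j\in N(k)}(1-x_j)$ implies this one, and the conclusion is the same. The proof adds an extremal choice to the Erdős–Lovász induction.

**Proof:** Put $\lambda_k=p_k/(1-p_k)$. If $k$ sees $S$, then (3.1) gives $Z(S\cup\{k\})\ge(1-p_k)Z(S)$, and so

$$\Pr(\Theta_k=1,\ \Theta_S=\mathbf 0)\le\lambda_kZ(S\cup\{k\}).\tag{3.3}$$

We prove by induction on $|S|$ that

$$Z(S\setminus\{k\})\le r_kZ(S)\qquad\text{for all }k\in S.\tag{3.4}$$

Choose $k\in S$ to maximize $Z(S\setminus\{k\})/r_k$, and call the maximum $M$. It suffices to show that $Z(S)\ge M$. Let $J=N(k)\cap S$. Dropping the conditions on $J$ and applying (3.3) gives

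$$r_kM-Z(S)=\Pr(\Theta_k=1,\ \Theta_{S\setminus\{k\}}=\mathbf 0)\le\lambda_kZ(S\setminus J).\tag{3.5}$$

If $J$ is empty, then $r_kM\le(1+\lambda_k)Z(S)\le r_kZ(S)$, as required.

Otherwise choose $j\in J$. The induction hypothesis, followed by the definition of $M$, gives

$$Z(S\setminus J)\le Z(S\setminus\{j\})\prod_{i\in J\setminus\{j\}}r_i\le M\prod_{i\in J}r_i.$$

Now (3.5) and (3.2) give $Z(S)\ge M$. This proves (3.4), and iterating it proves the theorem. ∎

**Corollary 3.2.** *If $c\ge T_d$, that is, $p\le1/(T_d+1)$, then every subfair law for a pattern of degree at most $d$ satisfies $\mu(\mathbf 0)\ge(1-1/d)^n$. Hence every such pattern admits a one-sided sure win.*

**Proof:** For a single round, (3.2) holds with $r_k=d/(d-1)$. For several rounds, apply this to each in turn, conditionally on zeros in all earlier rounds. Then use Lemma 2.1. ∎

## 4 One-Sided Betting Systems

### 4.1 Closed subsets of a tree

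Call a subset of a rooted tree *closed* if it contains the parent of each of its nonroot members. The empty set is closed. Give a set $X$ the weight $\lambda^{|X|}$. The total weight $r_h$ of the closed subsets of the complete $m$-ary tree of height $h$ satisfies

$$r_{-1}=1,\qquad r_h=1+\lambda r_{h-1}^m.\tag{4.1}$$

The closed subsets containing no leaf have total weight $r_{h-1}$.

**Lemma 4.1.** *If $m\ge2$ and $\lambda>1/T_m$, there is $\eta>0$ such that $r_h/r_{h-1}\ge1+\eta$ for all $h\ge0$. Moreover, $r_h/r_{h-1}\to\infty$.*

**Proof:** The maximum of $(r-1)/r^m$ on $[1,\infty)$ is $1/T_m$. Hence the continuous function $(1+\lambda r^m)/r$ exceeds 1 there. It tends to infinity, so its minimum is some $1+\eta>1$. Thus $r_h\to\infty$, and the last assertion follows. ∎

### 4.2 Odds which are necessary

**Theorem 4.2.** *If $c<T_d$, there is a pattern with at most $d$ blind spots per bet and a subfair law vanishing at $\mathbf 0$. Consequently $c^+(d)=T_d$.*

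**Proof:** Choose $\lambda$ with $1/T_d<\lambda<\min(1,1/c)$, and put $p_0=\lambda/(1+\lambda)<p$. Let $V$ be the complete $d$-ary tree of large height $L$. An internal vertex is blind to its children, and a leaf is blind to the root.

Let $X$ contain each vertex independently with probability $p_0$. Put $\Theta_v=1$ if $v\in X$ and $v$ has no parent in $X$. Let $E$ be the event that $X$ contains a leaf, and let $\mu$ be the law of $\Theta$ given $E$. A highest member of $X$ has outcome 1, so $\mu(\mathbf 0)=0$.

We shall show that, for large $L$,

$$\Pr(E\mid\omega)\ge p_0/p\tag{4.2}$$

for every possible value $\omega$ of the nonroot outcomes.

To see that this suffices, let $A$ be an event determined by what $v$ sees. Then $A$ does not depend on whether $v\in X$. If $v$ is internal, neither does $E$, so

$$\Pr(\Theta_v=1,A,E)\le p_0\Pr(A,E).$$

If $v$ is a leaf, $A$ is determined by nonroot outcomes, and (4.2) gives

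$$\Pr(\Theta_v=1,A,E)\le p_0\Pr(A)\le p\Pr(A,E).$$

Thus $\mu$ is subfair.

It remains to prove (4.2). All probabilities below are conditional on $\omega$. Let $U$ be the set of ones of $\omega$. Then $X$ is distributed in proportion to $\lambda^{|X|}$ on the *compatible* sets, those for which:

(a) $U\subseteq X$;

(b) no parent of a member of $U$ lies in $X$;

(c) every nonroot member of $X\setminus U$ has its parent in $X$.

Let $V_u$ be the subtree rooted at $u$. Call $u$ *clear* if no proper descendant of $u$ lies in $U$. Suppose $u$ is clear and has height $h$. Given $u\in X$ and $X\setminus V_u$, the set $X\cap V_u$ is a nonempty closed subset of $V_u$, chosen in proportion to its weight. Taking $m=d$ in (4.1), the probability that it contains no leaf is

$$\frac{r_{h-1}-1}{r_h-1}\le\frac{r_{h-1}}{r_h}\le\frac1{1+\eta}.\tag{4.3}$$

Fix $s$ with $(1+\eta)^{-2^s}\le1-p_0/p$, and let $L>2s+1$.

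*Case 1: $U$ has at least $2^s$ clear members.* Their subtrees are disjoint. Successive use of (4.3) gives $\Pr(E^c)\le(1+\eta)^{-2^s}$, which proves (4.2).

*Case 2: $U$ has fewer than $2^s$ clear members.* Call a vertex *open* if it belongs to some compatible set. Members of $U$ are open. Either a child of the root lies in $U$, or the root can be added to any compatible set. So some vertex of depth at most 1 is open.

Similarly, if $v$ is open and $v'$ is a child of $v$, then either a child of $v'$ lies in $U$, or $v'$ can be added to a compatible set containing $v$. Each open internal vertex therefore has two open descendants with disjoint subtrees, at most two levels below it.

Iterating gives $2^s$ open vertices of depth at most $2s+1$ with disjoint subtrees. The subtree of any vertex that is not clear contains a clear member of $U$. Hence one of these open vertices, say $u$, is clear.

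Take a compatible set containing $u$, and let $Y$ be its intersection with the path from the root to $u$. If $X$ is compatible and $u\notin X$, then $X\cap V_u$ is empty by (c). The set $X\cup Y$ then satisfies (a)–(c) and meets $V_u$ in $\{u\}$. The map $X\mapsto X\cup Y$ is at most $2^{2s+2}$-to-one, and it multiplies weights by at least $\lambda^{2s+2}$. With $C=(2/\lambda)^{2s+2}$, we obtain

$$\Pr(u\notin X)\le C\Pr(X\cap V_u=\{u\}).$$

The height $h$ of $u$ is at least $L-2s-1\ge1$. Therefore

$$\Pr(E^c)\le(1+C)\Pr(u\in X,\ X\cap V_u\text{ contains no leaf})\le(1+C)\frac{r_{h-1}}{r_h}.$$

By Lemma 4.1 this tends to 0 as $L\to\infty$, uniformly in $\omega$. This proves (4.2). ∎

## 5 Two-Sided Betting Systems

Cover's stakes may have either sign, and to defeat such stakes a law must be exactly fair. Put $p_2=99/400$. For $d\ge3$, define $\xi_d$ and $p_d$ by

$$\xi_d(1-\xi_d)^{d-2}=\frac1{T_{d-1}+1},\qquad0<\xi_d<\frac1d,\qquad p_d=\xi_d(1-\xi_d)^{d-1}.\tag{5.1}$$

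**Theorem 5.1.** *For every $d\ge2$, the number $p_d$ is well defined and $p_d<1/T_d$. For every $p\in(p_d,1)$ there is a pattern with at most $d$ blind spots per bet and a fair law vanishing at $\mathbf 0$. Moreover,*

$$1/p_d\ge T_d+1-O(d^{-1/2}).\tag{5.2}$$

Section 5.1 shows that it is enough to make one outcome likely to be 1 when all the others are 0. Section 5.2 constructs laws with that property, and Section 5.3 estimates $p_d$.

### 5.1 Removing an unlikely sequence

**Lemma 5.2.** *Let $p\le1/2$, and consider a pattern with $|N(k)|\le d$ for all $k$. Call $k$ an exit if $|N(k)|<d$, and suppose that every vertex has a directed path, possibly of length 0, to an exit. Suppose that a fair law $\mu$ and a vertex $o$ satisfy*

$$\mu(\mathbf 0)<p(1-p)\,\mu(\Theta_{V\setminus\{o\}}=\mathbf 0).\tag{5.3}$$

*Then some pattern with at most $d$ blind spots per bet has a fair law, for the same $p$, that vanishes at $\mathbf 0$.*

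The plan is to make $\mathbf 0$ doubly exponentially unlikely relative to a comparison law, while the room for perturbing that law shrinks only exponentially. A final perturbation then removes $\mathbf 0$.

**Proof:** We use two operations on signed measures.

*Resampling.* For $W\subseteq V$, let $R_WF$ be the marginal of $F$ off $W$, multiplied by $\pi^W$. This operation preserves fairness at any $k$. For $k\in W$ that is immediate. For $k\notin W$, average the test function in (2.2) over the coordinates in $W$. If $F\ge0$, then also

$$F\le p^{-|W|}R_WF.\tag{5.4}$$

*Joining.* Add a new vertex $a$, seen by all the old ones. Let $[F,G]$ equal $(1-p)F$ on $\{\Theta_a=0\}$ and $pG$ on $\{\Theta_a=1\}$. It is fair at each old vertex at which both $F$ and $G$ are fair. It is fair at $a$ if $F$ and $G$ have the same marginal off $N(a)$.

In the patterns built below, the exits are the copies of the original exits. For $0<\delta\le1$, call a fair law $F$ *$\delta$-good* if there is a measure $\kappa$, fair at every vertex other than the exits, such that

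$$\kappa(\mathbf 0)=0,\qquad\delta F(\Theta)\le\kappa(\Theta)\le F(\Theta)\quad(\Theta\ne\mathbf 0).\tag{5.5}$$

We call $\kappa$ a *witness*. Mixtures of $\delta$-good laws are $\delta$-good. So are products, when each factor sees all of the other: a witness for $F\otimes F'$ is

$$F\otimes F'-(F-\kappa)\otimes(F'-\kappa').$$

*Step 1: a first witness.* Mix a little of $\pi^V$ into $\mu$, so that $\mu$ has full support and (5.3) still holds. List the vertices with the exits first, so that every other vertex $a$ has a blind spot $j(a)$ earlier in the list.

On the exits, take any measure $\kappa$ that is zero at $\mathbf 0$ and positive elsewhere. Add the other vertices in order, replacing $\kappa$ by $[\kappa,R_{j(a)}\kappa]$ when $a$ is added. Since $R_{j(a)}\kappa$ is positive everywhere, the result is still zero at $\mathbf 0$ and positive elsewhere. It is fair at each added vertex $a$ even if $a$ is blind only to $j(a)$, and hence it is fair there for the given pattern.

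A small multiple of this measure shows that both $\mu$ and $R_o\mu$ are $\delta_0$-good for some $\delta_0>0$. Define

$$z=\frac{\mu(\mathbf 0)}{R_o\mu(\mathbf 0)}.$$

By (5.3), its initial value $z_0$ is less than $p$.

*Step 2: amplification.* Suppose that $\mu$ and $R_o\mu$ are $\delta$-good and that $z<p$. Take two copies of the pattern, each seeing all of the other, and let $W$ consist of the two copies of $o$. Put

$$P=\mu\otimes\mu,\qquad Q=R_WP=R_o\mu\otimes R_o\mu,\qquad M=(1-p)P+pQ.$$

All three laws are $\delta$-good. Add a vertex $a$ with $N(a)=W$. The law $\mu'=[P,Q]$ is fair and has full support, and $R_a\mu'=[M,M]$. With $a$ as the new distinguished vertex,

$$z'=\frac{P(\mathbf 0)}{M(\mathbf 0)}\le\frac{z^2}{p}.\tag{5.6}$$

We claim that $\mu'$ and $R_a\mu'$ are $p^4\delta$-good. Let $(F,G)$ be either $(P,Q)$ or $(M,M)$. In both cases, using (5.4),

$$R_WF=Q,\qquad F(\mathbf 0)\le Q(\mathbf 0),\qquad pQ\le G\le p^{-2}Q.$$

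Let $\kappa$ be a witness for $F$, and let $\Delta$ be the unit mass at $\mathbf 0$. Then $\delta(F-Q(\mathbf 0)\Delta)\le\kappa\le F$. Since $Q=R_WQ$, we also have $Q(\mathbf 0)R_W\Delta\le(1-p)^2Q$. Applying $R_W$ therefore gives

$$p^3\delta\,G\le\delta\big(1-(1-p)^2\big)Q\le R_W\kappa\le Q\le G/p.$$

It follows that $p[\kappa,R_W\kappa]$ satisfies (5.5) for $[F,G]$ with constant $p^4\delta$. It is fair at $a$ and at every old vertex other than the exits. This proves the claim.

After $t$ repetitions,

$$z\le p\,(z_0/p)^{2^t},\qquad\delta=p^{4t}\delta_0.$$

Put $\theta=p^2/2$, and choose $t$ so large that $z\le\theta\delta$.

*Step 3: removal.* Let $\mu$ and $o$ now denote the resulting law and its distinguished vertex. Put

$$Q=R_o\mu,\qquad P=(1-\theta)\mu+\theta Q,\qquad\alpha=\frac{P(\mathbf 0)}{Q(\mathbf 0)}\le\theta(1+\delta).$$

Let $\kappa$ be a witness for $Q$, and put $\nu=\alpha(Q-\kappa)$. This measure is fair at every vertex other than the exits. Off $\mathbf 0$ we have $\nu\le\theta(1+\delta)(1-\delta)Q\le P$. Hence

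$$\nu(\mathbf 0)=P(\mathbf 0),\qquad0\le\nu\le P,\qquad\nu\le p^2Q.\tag{5.7}$$

Add two vertices $a,a'$ with $N(a)=\{o,a'\}$ and $N(a')=\{a\}$. Make $a$ an additional blind spot of every exit. Every bet still has at most $d$ blind spots. Define a measure by its four sections:

| $(\Theta_a,\Theta_{a'})$ | measure on the old outcomes |
|---|---|
| $(0,0)$ | $(1-p)^2P-(1-p)^2\nu$ |
| $(0,1)$ | $p(1-p)P+(1-p)^2\nu$ |
| $(1,0)$ | $p(1-p)Q+(1-p)^2\nu$ |
| $(1,1)$ | $p^2Q-(1-p)^2\nu$ |

Its total mass is 1. By (5.7) it is nonnegative and vanishes at $\mathbf 0$.

The terms without $\nu$ form $[P,Q]\otimes\pi$. This law is fair, because $P$ and $Q$ are fair and have the same marginal off $o$. The terms with $\nu$ cancel when either $\Theta_a$ or $\Theta_{a'}$ is summed out. They are therefore fair at every vertex blind to $a$ or $a'$, namely at $a$, at $a'$ and at the exits. They are fair at all the other vertices because $\nu$ is. Thus the whole law is fair. ∎

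### 5.2 Examples

Both examples use Shearer's extremal trees [4], in their standard realization by independent variables on the edges. Let $0<y<1/d$ and $p=y(1-y)^{d-1}$. The function $y(1-y)^{d-1}$ increases on $[0,1/d]$ from 0 to $1/T_d$. Consequently the sequence

$$y_0=p,\qquad y_{i+1}=\frac{p}{(1-y_i)^{d-1}}$$

increases to $y$.

A *pendant* of height $h$ is a complete $(d-1)$-ary tree whose root is attached to an outside vertex, its *host*. Each pendant vertex is blind to its children and to its parent, the host serving as parent of the root. The leaves have one blind spot, so they are exits.

Give each pendant vertex $u$ of height $i$ an independent Bernoulli($y_i$) variable $D_u$, and put

$$\Theta_u=D_u\prod_{u'\text{ child of }u}(1-D_{u'}).\tag{5.8}$$

Outside the pendant, only the host's outcome will use any of these variables, and it will use only the variable at the root.

Then $\Pr(\Theta_u=1)=p$, and no outcome seen by $u$ uses a variable appearing in (5.8). So the law is fair at $u$. Also, all outcomes in a pendant vanish exactly when all its variables $D_u$ vanish, since a lowest vertex with $D_u=1$ has outcome 1.

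#### 5.2.1 Example 1 - two blind spots

Let $d=2$ and $y=9/20$, so that $p=99/400$. Attach two pendants of height $h$ to a single host $o$, which is blind to their roots. Let $D,D'$ be the variables at these roots. Put

$$\Theta_o=H(1-D)(1-D'),$$

where $H$ is an independent Bernoulli variable with mean $p/(1-y_h)^2\le9/11$. The law is fair at $o$, because $\Theta_o$ has mean $p$ and no outcome seen by $o$ uses $H$, $D$ or $D'$. As $h\to\infty$,

$$\Pr(\Theta_o=0\mid\text{all other outcomes are }0)=1-\frac p{(1-y_h)^2}\longrightarrow\frac2{11}.$$

Since $2/11<0.182$ and $p(1-p)>0.186$, Lemma 5.2 applies for large $h$.

In particular, finitely many events of probability $0.2475$, each independent of all but two of the others, can cover a probability space.

#### 5.2.2 Example 2 - three or more blind spots

Let $d\ge3$ and $\xi_d<y<1/d$. The corresponding values of $p$ fill the interval $(p_d,1/T_d)$. Put $q=p/(1-y_h)$. As $h\to\infty$, this number increases to $y(1-y)^{d-2}$, which exceeds $1/(T_{d-1}+1)$. Fix $h$ so large that

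$$\lambda=\frac q{1-q}>\frac1{T_{d-1}}.\tag{5.9}$$

Take a complete $(d-1)$-ary tree of hosts, with height $L$ and root $o$. Attach a pendant of height $h$ to each host $v$, and write $D_v^*$ for the variable at its root. A host is blind to its host children and to the root of its own pendant. It has at most $d$ blind spots, since it sees its parent. Every vertex has a directed path to a pendant leaf.

Give each host independent Bernoulli variables $H_v$ and $C_v$, with means $q$ and $p/y_h$. Let $v^-$ be the parent of $v$, with the convention $H_{o^-}=0$. Put

$$\Theta_v=\begin{cases}H_v(1-D_v^*)&\text{if }H_{v^-}=0,\\ C_vD_v^*&\text{if }H_{v^-}=1.\end{cases}\tag{5.10}$$

No outcome seen by $v$ uses $H_v$, $C_v$ or $D_v^*$. Given all the other variables, each line of (5.10) has mean $p$. Hence the law is fair.

All outcomes other than $\Theta_o$ vanish exactly when all pendant variables vanish and $\{v:H_v=1\}$ is a closed subset of the host tree. In that case $\Theta_o=0$ exactly when this subset is empty. Taking $m=d-1$ in (4.1), we find

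$$\Pr(\Theta_o=0\mid\text{all other outcomes are }0)=1/r_L.$$

By (5.9) and Lemma 4.1, this tends to 0. So Lemma 5.2 applies for large $L$.

### 5.3 The size of $p_d$

**Proof of Theorem 5.1:** Clearly $p_2<1/4=1/T_2$. Let $d\ge3$, and put $m=d-1$ and $\varphi(y)=y(1-y)^{m-1}$. This function increases on $[0,1/m]$ from 0 to $1/T_m$. Bernoulli's inequality gives

$$T_m\,\varphi(1/d)=\frac md\Big(1+\frac1{m^2-1}\Big)^{m-1}\ge1-\frac1{d^2}>\frac{T_m}{T_m+1},$$

where the last step uses $T_m<em<d^2-1$. Thus (5.1) has a unique solution $\xi_d$, and $p_d<1/T_d$.

The two examples give the required laws for $p=p_2$ when $d=2$, and for $p_d<p<1/T_d$ when $d\ge3$. Larger $p$ are covered by the remark after Lemma 2.1.

Finally, write $\xi_d=(1-s)/m$ with $0<s<1$. Then

$$1-\frac1{T_m+1}=T_m\,\varphi(\xi_d)=(1-s)\Big(1+\frac s{m-1}\Big)^{m-1}\le(1-s)e^s\le1-\frac{s^2}2.$$

Hence $s=O(d^{-1/2})$. By (1.1),

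$$\frac1{p_d}=\frac{T_m+1}{1-\xi_d}\ge(T_m+1)\Big(1+\frac{1-s}m\Big)\ge T_m+1+e-O(d^{-1/2}).$$

Since $T_m+e=T_d+O(1/d)$, this is (5.2). ∎

### 5.4 Summary

For a gambler who knows that $\mathbf 0$ will not occur, and for $d\ge2$:

(I) At even odds, a sure win exists exactly when he has at least the information of a sequential gambler.

(II) With nonnegative stakes, every pattern of degree at most $d$ admits a sure win exactly when $c\ge T_d$.

(III) With stakes of either sign, $T_d-1<1/p_d-1\le c^\pm(d)\le T_d$, and $c^\pm(d)=T_d-O(d^{-1/2})$.

In terms of events, Corollary 3.2 and Theorem 5.1 give $1/(T_d+1)\le f(d)\le p_d$, which proves (1.2). Theorems 3.1 and 4.2 give the exact threshold $1/(T_d+1)$ under the lopsided hypothesis (3.1). The first values, rounded to four places, are as follows.

| $d$ | Spencer's lower bound | new lower bound $1/(T_d+1)$ | new upper bound $p_d$ | Shearer's undirected value |
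|---|---|---|---|---|
| 2 | 0.1481 | 0.2000 | 0.2475 | 0.2500 |
| 3 | 0.1055 | 0.1290 | 0.1447 | 0.1481 |
| 4 | 0.0819 | 0.0954 | 0.1028 | 0.1055 |

## 6 Conclusions

The sure profit in Cover's example survives $d$ arbitrary blind spots per bet once the odds reach $d^d/(d-1)^{d-1}$ to 1. These odds cannot be lowered for nonnegative stakes, and stakes of either sign can lower them by at most $O(d^{-1/2})$. By Shearer's theorem the critical odds are $T_d-1$ when blindness is always mutual, so one-way blindness is strictly more costly for every $d\ge2$.

We have not determined the two-sided value $c^\pm(d)$ exactly for any fixed $d\ge2$. In particular, we leave open whether it is strictly less than $T_d$.
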